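# Linearized ADMM Accelerates Where Its Continuous Limit Degenerates

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous dynamical systems are now a standard tool for studying first-order methods, including the alternating direction method of multipliers (ADMM). For large penalties, relaxed linearized ADMM for minimizing $f(x)+g(Ax)$ is modeled by a subgradient flow in a metric $M$. Under over-relaxation, $M$ becomes singular at a positive value of the proximal weight, and near that value the flow can be arbitrarily fast. In this paper, we determine what the algorithm does there. We show that $M$ acts as friction and the primal residual as momentum. When $g$ is smooth and the penalty is large enough, $M\succ0$ is the exact convergence condition. Near the singular weight, the continuous limit becomes a second-order differential inclusion, and the algorithm attains accelerated rates without an added momentum step. For $L$-smooth $g$ and arbitrary closed convex $f$, an explicit parameter schedule gives an objective error of at most $L\|A\|^2\|x_0-x^*\|^2/(2k(k+1))$ at every iterate. Asymptotically, this is one quarter of the FISTA bound and one half of the OptISTA bound. The leading constant is optimal among linear-span methods whose penalties are at least $L$.

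## 1 Introduction

Since Su et al. (2016) described Nesterov's method by a damped second-order equation, continuous limits have been derived for many optimization algorithms. França et al. (2018, 2023) treated ADMM and its momentum variants. Yuan et al. (2019) treated nonsmooth linearized, gradient-based and generalized ADMM, and Guo et al. (2023) considered nonconvex problems. In these works, ADMM has a first-order limit unless momentum steps are added to it.

We consider the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad F(x):=f(x)+g(Ax), \tag{1.1}$$

where $f$ and $g$ are convex and $A\in\mathbb R^{m\times n}$. With penalty $\rho>0$, proximal weights $c_k>0$ and relaxation parameters $\alpha_k$, linearized ADMM performs, for $k\ge1$,

$$x_k=\operatorname{prox}_{f/(c_k\rho)}\big(x_{k-1}-c_k^{-1}A^\top(Ax_{k-1}-z_{k-1}+u_{k-1})\big),\tag{1.2a}$$

$$z_k=\operatorname{prox}_{g/\rho}\big(\alpha_kAx_k+(1-\alpha_k)z_{k-1}+u_{k-1}\big),\tag{1.2b}$$

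$$u_k=u_{k-1}+\alpha_kAx_k+(1-\alpha_k)z_{k-1}-z_k.\tag{1.2c}$$

For constant $c$ and $\alpha$, with $t=k/\rho$ and $\rho\to\infty$, Yuan et al. (2019) derive the model

$$0\in M\dot X(t)+\partial F(X(t)),\qquad M=cI-\frac{\alpha-1}{\alpha}A^\top A.\tag{1.3}$$

When $M\succ0$, they prove that $F(X(t))-\min F\le\lambda_{\max}(M)\|x_0-x^*\|^2/(2t)$.

Now take $A=I$ and $\alpha>1$, and let $c$ decrease to $(\alpha-1)/\alpha$. This bound tends to zero, although every step size in (1.2) stays bounded. *How much of the predicted speed-up is real, and what replaces (1.3) when $M$ degenerates?*

### 1.1 Our Contributions

We answer this question in three parts.

1. For smooth $g$ and sufficiently large fixed $\rho$, the algorithm converges on all problems exactly when $M\succ0$ (Theorem 1).
2. Near the singular weight, the time scale changes to $t=k/\sqrt\rho$ and the limit is of second order. Both $f$ and $g$ may be nonsmooth here (Theorem 2).
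3. At a fixed penalty, this inertia gives accelerated rates (Theorems 3–5), with a matching lower bound (Theorem 6). These rates are stated for $A^\top A$ a multiple of $I$. Section 4.1 reduces a general $A$ to that case with no extra matrix products.

The singular weight lies below the range covered by the theory of indefinite proximal terms. For general convex problems, the sharp bound is $c>\frac34\|A\|^2$ without relaxation (He et al., 2020) and $c>\frac{2+\alpha}{4}\|A\|^2$ for a relaxed version (Jiang et al., 2020). The singular weight is at most $\frac12\|A\|^2$.

With one smooth term and a constant step of moderate size, ordinary Douglas–Rachford splitting has a sharp $1/k$ rate (Liu & Hu, 2026). Earlier $1/k^2$ results add momentum under strong convexity or quadratic assumptions (Goldstein et al., 2014; Patrinos et al., 2014), or drive the step sizes to zero or infinity (Chambolle & Pock, 2011; Davis & Yin, 2017). Our penalty is constant.

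For (1.1) with $L$-smooth $g$, FISTA (Beck & Teboulle, 2009) and OptISTA (Jang et al., 2023) have bounds asymptotic to $2$ and $1$ times $L\|A\|^2\|x_0-x^*\|^2/k^2$, respectively. OptISTA needs the number of iterations in advance, and it is optimal among methods that see an arbitrary smooth term only through its gradient. By using the proximal map of $g$, we obtain the constant $1/2$ at every iterate. We know of no earlier last-iterate guarantee with this constant, even for the Lasso.

Several earlier ideas are closely related. Garabedian (1956) connected successive over-relaxation for linear systems with a damped wave equation. Wei & Chen (2024) use over-relaxation inside a heavy-ball method. The padding device of Section 4.1 appears in Nien & Fessler (2016). When $g=0$, the method of Theorem 5 is an instance of the optimized proximal point method (Güler, 1992; Barré et al., 2023), and its bound is known in that case.

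### 1.2 Notations

Norms are Euclidean, $\|x\|_M^2=x^\top Mx$, and $\sigma=\|A\|$. The orthogonal projection onto $\mathcal K=\ker(\sigma^2I-A^\top A)$ is $P$. A function is $L$-smooth if its gradient is $L$-Lipschitz. We write $x^*$ for any minimizer of $F$, and set

$$F^*=F(x^*),\qquad R=\|x_0-x^*\|,\qquad \Delta_0=F(x_0)-F^*,\qquad v_k=z_k-Ax_k.$$

The symbol $C_\alpha$ denotes positive constants that depend only on $\alpha$.

## 2 Continuous Limit of Linearized ADMM at the Singular Weight

For $\alpha>1$, define

$$c_*=\frac{\alpha-1}{\alpha}\sigma^2,\qquad m_*=\frac{\alpha-1}{\alpha^2}\sigma^2 .$$

Then $\lambda_{\min}(M)=c-c_*$, and $\ker M=\mathcal K$ when $c=c_*$.

The mechanism can be seen in an exact identity. Let $a_k\in\partial f(x_k)$ and $y_k=\rho u_k\in\partial g(z_k)$ be the subgradients produced by (1.2). For constant parameters,

$$\frac{\rho}{\alpha}A^\top(v_k-v_{k-1})+\rho M(x_k-x_{k-1})+a_k+A^\top\frac{y_k+(\alpha-1)y_{k-1}}{\alpha}=0.\tag{2.1}$$

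This is a balance of momentum, friction and force. The model (1.3) omits the first term, which can no longer be neglected when the friction $M$ is small.

### 2.1 Main Results

The following assumption is in force throughout the paper.

**Assumption 1.** *The function $f$ is closed, proper and convex, $g$ is finite and convex, $A\ne0$, and $F$ has a minimizer.*

**Definition 1.** *The iteration starts at rest if $x_0\in\operatorname{dom}f$, $z_0=Ax_0$ and $\rho u_0\in\partial g(z_0)$.*

**Theorem 1 (Convergence Threshold).** *Let $g$ be $L$-smooth, and let $\alpha\in(1,2)$ and $c>0$ be constant.*

*(i) Suppose that $\rho\ge L/(\alpha-1)$ and $M\succ0$. From every initial point, $x_k$ converges to a minimizer and $F(x_k)-F^*=o(1/k)$. From rest,*

$$F(x_k)-F^*\le\frac{\rho\|x_0-x^*\|_M^2}{2k}+C_\alpha\Big(1+\frac{\sigma^2}{c-c_*}\Big)\frac{\Delta_0}{k}.\tag{2.2}$$

*(ii) If $M$ is not positive definite, then for $f=g=0$ and any $\rho$, some initial point gives $\|x_k\|\to\infty$.*

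*(iii) Suppose that $\rho<\frac{3+(\alpha-1)^2}{4}\cdot\frac{L}{\alpha-1}$, $f=0$ and $g=\frac L2\|\cdot\|^2$. For every $c>c_*$ close enough to $c_*$, some initial point gives $\|x_k\|\to\infty$.*

The first term of (2.2) is the rate of the flow (1.3) at time $k/\rho$. The second accounts for inertia. Part (iii) shows that the penalty condition in (i) is sharp within a factor $4/3$, and asymptotically sharp as $\alpha\to2$.

To describe weights near $c_*$, we introduce the momentum coefficient

$$\gamma_k=(\alpha_k-1)\big(\sigma^2/c_k-1\big).$$

It equals $1$ exactly at the singular weight.

**Theorem 2 (Second-Order Limit).** *Let $f$ be finite. Let $\alpha_k\in(1,2]$ be independent of $\rho$, with $\alpha_k\to\alpha>1$. Let $c_k$, which may depend on $\rho$, satisfy $\gamma_k\in[0,1]$ and*

$$\sqrt\rho\,\big(1-\gamma_{\lceil t\sqrt\rho\rceil}\big)\to\eta(t)\qquad(\rho\to\infty)$$

*locally uniformly on $(0,\infty)$, where $\eta$ is continuous. Start at rest from $x_0$, and let $X_\rho$ interpolate linearly the values $X_\rho(k/\sqrt\rho)=x_k$.*

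*Then every sequence $\rho\to\infty$ has a subsequence along which $X_\rho$ converges locally uniformly. Each limit is a $C^1$ curve in $x_0+\mathcal K$ whose derivative is locally Lipschitz on $(0,\infty)$. It satisfies $X(0)=x_0$, $\dot X(0)=0$ and*

$$0\in m_*\big(\ddot X(t)+\eta(t)\dot X(t)\big)+P\,\partial F(X(t))\quad\text{for a.e. }t>0.\tag{2.3}$$

*If $F$ has a locally Lipschitz gradient, the whole family converges.*

**Remark 1.** The constant weight $c=c_*+a/\sqrt\rho$, with $a\ge0$, gives the heavy-ball inclusion $0\in m_*\ddot X+a\dot X+P\partial F(X)$. At $c=c_*$ itself, the limit conserves the energy $F(X)+\frac{m_*}{2}\|\dot X\|^2$. On this time scale, the iterates move only along the top singular subspace of $A$.

## 3 Acceleration at a Fixed Penalty

In this section we assume that $g$ is $L$-smooth, that the iteration starts at rest, and that $A^\top A=\sigma^2I$. Then $P=I$, so every direction is inertial.

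### 3.1 Fixed Relaxation

The first result concerns (1.2) with all three parameters constant.

**Theorem 3 (Constant Friction).** *Let $\alpha\in(1,2)$ and $\rho\ge L/(\alpha-1)$. Suppose that $F(x)-F^*\ge\frac\mu2\|x-x^*\|^2$ for all $x$, where $0<\mu\le\rho\sigma^2$. Put $\nu=\sqrt{\mu/(\rho\sigma^2)}$ and $c=c_*+\nu\sigma^2$. Then*

$$F(x_k)-F^*\le3\,(1+\nu/C_\alpha)^{-k}\Delta_0 .$$

Without a growth condition, we let the weight approach $c_*$.

**Theorem 4 (Vanishing Friction).** *Let $\alpha\in(1,2)$ and $\rho\ge L/(\alpha-1)$, and set*

$$k_0=\frac1{(\alpha-1)(2-\alpha)},\qquad c_k=c_*\Big(1+\frac{3}{\alpha(k+k_0)-1}\Big).$$

*Then, for every $k\ge1$,*

$$F(x_k)-F^*\le\frac{4m_*\rho R^2+2k_0(k_0+1)\Delta_0}{k^2}.$$

### 3.2 The Optimal Schedule

At the smallest penalty allowed above, $m_*\rho=L\sigma^2/\alpha^2$. This suggests letting $\alpha_k$ increase to $2$.

**Theorem 5 (Exact Rate).** *Let $\rho\ge L$, and choose*

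$$\alpha_k=\frac{2k+1}{k+1},\qquad c_k=\frac{k+1}{2k}\,\sigma^2.\tag{3.1}$$

*Then, for every $k\ge1$,*

$$F(x_k)-F^*\le\frac{\rho\sigma^2R^2}{2k(k+1)}.\tag{3.2}$$

*For each $k$, a one-dimensional problem attains equality.*

The schedules of Theorems 4 and 5 both have $\gamma_k=1-3/k+O(k^{-2})$. For finite $f$, their continuous limit is therefore (2.3) with Nesterov's friction $\eta(t)=3/t$.

For $\rho=L$, the leading constant in (3.2) is optimal in the following sense.

**Theorem 6 (Lower Bound).** *Let $N\ge1$ and $L,R>0$. There is an $L$-smooth convex function $g$ on $\mathbb R^{N+1}$, with a minimizer of norm $R$, that has the following property. For $j=1,\dots,N$, let $w_j\in\operatorname{span}(q_1,\dots,q_{j-1})$, and let $q_j$ be either $\nabla g(w_j)$ or $\operatorname{prox}_{g/\rho_j}(w_j)$ with $\rho_j\ge L$. Then every $x\in\operatorname{span}(q_1,\dots,q_N)$ satisfies*

$$g(x)-\min g\ge\frac{LR^2}{2(N+2)\big(N+2+\ln(N+1)\big)}=\big(1-o(1)\big)\frac{LR^2}{2N^2}.$$

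With $f=0$, $A=I$ and $x_0=0$, the iterate $x_N$ of (1.2) has this form: it uses one gradient and $N-1$ proximal evaluations of $g$. The theorem also covers variants with arbitrary momentum, relaxation or averaging. It says nothing about penalties below $L$, or about the subclass of quadratic $g$.

## 4 General Matrices and Examples

### 4.1 Padding

For arbitrary $A$, append the rows of $S=(\sigma^2I-A^\top A)^{1/2}$ to $A$, and let $g$ ignore the new coordinates. This changes neither $F$ nor $L$, and the padded matrix satisfies the hypothesis of Section 3.

The matrix $S$ is never needed. The new block of $u_k$ is zero, and the new block of $z_k$ is $S\bar x_k$, where

$$\bar x_0=x_0,\qquad \bar x_k=\alpha_kx_k+(1-\alpha_k)\bar x_{k-1}.$$

The only change to (1.2) is that $A^\top(Ax_{k-1}-z_{k-1}+u_{k-1})$ becomes

$$\sigma^2(x_{k-1}-\bar x_{k-1})+A^\top(A\bar x_{k-1}-z_{k-1}+u_{k-1}).$$

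Since $A\bar x_k$ can be updated from $Ax_k$, an iteration still uses one product with $A$ and one with $A^\top$. Theorems 3–5 hold for this version with any $A$.

### 4.2 Lasso

Let $g(z)=\frac12\|z-b\|^2$ and $\rho=L=1$. Then $u_k=z_k-b$, so both variables drop out. With $\omega_k=2k/(k+1)$, the padded method with schedule (3.1) reads

$$x_k=\operatorname{prox}_{\omega_kf/\sigma^2}\Big((1-\omega_k)x_{k-1}+\omega_k\big[\bar x_{k-1}-\sigma^{-2}A^\top(A\bar x_{k-1}-b)\big]\Big),$$

$$\bar x_k=x_k+\frac{k}{k+1}(x_k-\bar x_{k-1}).$$

Like FISTA, it uses one gradient and one proximal map per iteration. For $f=\lambda\|\cdot\|_1$, or any other closed convex regularizer, its error is at most $\|A\|^2R^2/(2k(k+1))$. The FISTA bound is $2\|A\|^2R^2/(k+1)^2$.

### 4.3 Sparse Logistic Regression

Let $f=\lambda\|\cdot\|_1$ and $g(z)=\frac1m\sum_i\log(1+e^{-z_i})$, where the rows of $A$ are the feature vectors multiplied by their labels. We may take $\rho=L=1/(4m)$. Step (1.2b) consists of $m$ independent scalar equations. If they are solved exactly, the error of the padded method is at most $\|A\|^2R^2/(8mk(k+1))$.

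## 5 Conclusions

The first-order model of over-relaxed linearized ADMM is the overdamped limit of an inertial system. Its singular weight is the convergence threshold for smooth $g$ at large penalties. Approaching that threshold at a suitable speed gives accelerated rates, with the optimal leading constant for penalties at least $L$. Two questions remain open here: the exact penalty condition in Theorem 1, and the best constant attainable with penalties below $L$.

## A Preliminaries

**Normalization.** Dividing $f$ and $g$ by $\rho$ replaces $(\rho,L)$ by $(1,L/\rho)$ without changing the iterates. Except in Section B.2, we assume $\rho=1$.

If $A^\top A=\sigma^2I$, we may also assume $A=I$. To see this, define $\tilde f(Ax)=f(x)$, with $\tilde f=+\infty$ outside the range of $A$. Step (1.2a) minimizes

$$f(x)+\langle Ax_{k-1}-z_{k-1}+u_{k-1},Ax\rangle+\frac{c_k}{2\sigma^2}\|Ax-Ax_{k-1}\|^2 .$$

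Thus $(Ax_k,z_k,u_k)$ is a run of (1.2) on $\tilde f+g$, with the identity matrix and weights $c_k/\sigma^2$. Distances are multiplied by $\sigma$.

**One step.** Return to a general $A$. Fix $k$, write $\alpha=\alpha_k$, $\beta=\alpha-1$ and $c=c_k$, and put

$$d=x_k-x_{k-1},\qquad e=Ad-v_{k-1}=Ax_k-z_{k-1},$$

$$p=u_k-u_{k-1},\qquad s=A^\top v_{k-1}-cd .$$

We attach the subscript $k$ to these vectors when needed. The optimality conditions for (1.2a) and (1.2b), together with (1.2c), give

$$s-A^\top u_{k-1}\in\partial f(x_k),\quad u_k\in\partial g(z_k),\quad v_k=\beta e-p,\quad z_k-z_{k-1}=\alpha e-p.\tag{A.1}$$

Substituting $p=\beta(Ad-v_{k-1})-v_k$ yields (2.1) in the form

$$s+\alpha^{-1}A^\top p=-Md-\alpha^{-1}A^\top(v_k-v_{k-1}).\tag{A.2}$$

Let $g^*$ be the conjugate of $g$, and define

$$\mathcal L(x,u)=f(x)+\langle u,Ax\rangle-g^*(u),\qquad \ell_k=\mathcal L(x_k,u_k),\qquad\tilde\ell_k=\mathcal L(x_k,u_{k-1}).$$

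Note that $F(x)=\sup_u\mathcal L(x,u)$.

**Lemma 1.** *Let $g$ be $L$-smooth, $\alpha\in(1,2]$, $x_{k-1}\in\operatorname{dom}f$ and $u_{k-1}=\nabla g(z_{k-1})$. Then*

$$\tilde\ell_k-\ell_{k-1}\le\langle s,d\rangle,\quad\tilde\ell_k-F^*\le\langle s,x_k-x^*\rangle,\quad\ell_k-F^*\le\langle s+A^\top p,x_k-x^*\rangle.\tag{A.3}$$

*Moreover, there is a number $B$ such that*

$$0\le B\le\alpha\langle e,p\rangle-(1+1/L)\|p\|^2,\tag{A.4}$$

$$\ell_k-\tilde\ell_k=\langle e,p\rangle-\frac{\|p\|^2}{2L}-B,\tag{A.5}$$

$$F(x_k)-\ell_k\le\frac\beta\alpha B+\frac{(L-\beta)^2}{2L\alpha^2}\|p\|^2.\tag{A.6}$$

*Proof.* By (A.1), the vectors $s$ and $s+A^\top p$ are subgradients at $x_k$ of $\mathcal L(\cdot,u_{k-1})$ and $\mathcal L(\cdot,u_k)$, respectively. Since $\mathcal L(x^*,u)\le F^*$ for all $u$, this proves (A.3).

Smoothness of $g$ implies that $\psi=g^*-\|\cdot\|^2/(2L)$ is convex. For $j=k-1,k$, we have $n_j:=z_j-u_j/L\in\partial\psi(u_j)$. Set

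$$B=\psi(u_k)-\psi(u_{k-1})-\langle n_{k-1},p\rangle .$$

Convexity gives $0\le B\le\langle n_k-n_{k-1},p\rangle$, and (A.1) gives $n_k-n_{k-1}=\alpha e-(1+1/L)p$. This proves (A.4). The identity

$$g^*(u_k)-g^*(u_{k-1})=\langle z_{k-1},p\rangle+\frac{\|p\|^2}{2L}+B$$

proves (A.5).

For any $q$, the difference $\psi(u_k+q)-\psi(u_k)$ is at least $\langle n_k,q\rangle$ and at least $\langle n_{k-1},q\rangle-B$. Averaging these bounds with weights $1/\alpha$ and $\beta/\alpha$, we obtain

$$\mathcal L(x_k,u_k+q)-\ell_k\le\frac\beta\alpha B+\Big\langle\frac\beta\alpha(n_k-n_{k-1})-v_k,\,q\Big\rangle-\frac{\|q\|^2}{2L}.$$

The first vector in the inner product equals $\frac{L-\beta}{\alpha L}p$. Taking the supremum over $q$ gives (A.6). □

## B Proofs of the Theorems Related to the Singular Weight

### B.1 Proof of Theorem 1

(i) We follow the pattern of the continuous heavy-ball argument of Alvarez (2000). The penalty condition allows us to take $L=\beta$. After one step we have $x_k\in\operatorname{dom}f$ and $u_k=\nabla g(z_k)$, so we may assume that these hold at $k=0$.

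*Energy.* Let $E_k=\ell_k-F^*+\|v_k\|^2/(2\beta)$. Since $\ell_k=f(x_k)+g(z_k)-\langle u_k,v_k\rangle$, smoothness gives $F(x_k)\le\ell_k+\frac\beta2\|v_k\|^2$. Hence

$$E_k\ge F(x_k)-F^*+\frac{1-\beta^2}{2\beta}\|v_k\|^2\ge0.\tag{B.1}$$

By (A.5) and $v_k=\beta e-p$,

$$E_k\le\tilde\ell_k-F^*+\frac\beta2\|e\|^2.\tag{B.2}$$

The first inequality of (A.3) now yields

$$\begin{aligned}E_k-E_{k-1}&\le\langle v_{k-1},Ad\rangle-c\|d\|^2+\frac\beta2\|Ad-v_{k-1}\|^2-\frac{\|v_{k-1}\|^2}{2\beta}\\&=-\|d\|_M^2-\frac{1-\beta}{2\alpha\beta}\|\beta Ad-\alpha v_{k-1}\|^2.\end{aligned}\tag{B.3}$$

Put $\chi=\sigma^2/(c-c_*)$, so that $\|Ax\|^2\le\chi\|x\|_M^2$. Summing (B.3) and using (B.1), we get

$$\sum_{k\ge1}\big(\|Ad_k\|^2+\|v_{k-1}\|^2\big)\le C_\alpha(1+\chi)E_0,\qquad\|v_k\|^2\le C_\alpha E_0.\tag{B.4}$$

*Distance to a minimizer.* Define

$$H_k=\tfrac12\|x_k-x^*\|_M^2+\alpha^{-1}\langle v_k,A(x_k-x^*)\rangle .$$

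Average the last two inequalities of (A.3) with weights $\beta/\alpha$ and $1/\alpha$. By (A.2),

$$\frac{\beta\tilde\ell_k+\ell_k}{\alpha}-F^*\le H_{k-1}-H_k+\alpha^{-1}\langle v_{k-1},Ad_k\rangle .$$

Together with (B.2) and the definition of $E_k$, this gives

$$E_k\le H_{k-1}-H_k+\delta_k,\qquad\delta_k=\frac1\alpha\Big(|\langle v_{k-1},Ad_k\rangle|+\frac{\|v_k\|^2}{2\beta}+\frac{\beta^2}{2}\|e_k\|^2\Big).\tag{B.5}$$

By (B.4), $\sum_k\delta_k\le C_\alpha(1+\chi)E_0$. Completing a square shows that $H_k\ge-\chi\|v_k\|^2/(2\alpha^2)\ge-C_\alpha\chi E_0$. Therefore

$$\sum_{k\ge1}E_k\le H_0+C_\alpha(1+\chi)E_0 .$$

Since $E_k$ is nonincreasing, $kE_k$ is bounded by the right side and tends to zero. At rest, $E_0=\Delta_0$ and $H_0=\frac12\|x_0-x^*\|_M^2$, which gives (2.2).

The sequence $H_k+\sum_{j>k}\delta_j$ is nonincreasing and bounded below, so $H_k$ converges. Because $v_k\to0$, it follows that $x_k$ is bounded and that $\|x_k-x^*\|_M$ converges for every minimizer $x^*$. Any cluster point is a minimizer by lower semicontinuity. Taking it as $x^*$ proves convergence.

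(ii) Take $u_0=0$, and let $v_0$ be a top left singular vector of $A$. Then $u_k=0$ and $v_k=\gamma^kv_0$, where $\gamma=\beta(\sigma^2/c-1)\ge1$. Thus $d_k=c^{-1}\gamma^{k-1}A^\top v_0$, and $\|x_k\|\to\infty$.

(iii) Restrict to a top singular pair and scale to $\sigma=1$. With $u_k=Lz_k$, the iteration becomes

$$cx_k=(c-1)x_{k-1}+(1-L)z_{k-1},\qquad(1+L)z_k=\alpha x_k+(L-\beta)z_{k-1}.$$

Its eigenvalues are the roots of

$$\pi(\zeta)=(c\zeta-c+1)\big((1+L)\zeta-L+\beta\big)-\alpha(1-L)\zeta .$$

At $c=\beta/\alpha$, we have $\alpha\pi(-1)=4\beta-(3+\beta^2)L$, which is negative by hypothesis. For all nearby $c$, there is therefore a root below $-1$. Its eigenvector has a nonzero $x$-component: otherwise the two equations would force $L=1$ and $\zeta=(1-\beta)/2>0$. □

### B.2 Proof of Theorem 2

Here $\rho$ is not normalized. Put $h=\rho^{-1/2}$, $\beta_k=\alpha_k-1$ and $s_k=a_k+A^\top y_{k-1}$. Until step (iii), assume that $f$ and $g$ are Lipschitz, so that $s_k$ and $y_k$ are uniformly bounded. Fix $T$ and consider $kh\le T$. Constants $C$ do not depend on $h$ or $k$.

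(i) *Bounds.* The iteration gives

$$c_kd_k=A^\top v_{k-1}-h^2s_k,\qquad v_k=J_kv_{k-1}-h^2\Big(\frac{\beta_k}{c_k}As_k+y_k-y_{k-1}\Big),\tag{B.6}$$

where $J_k=\beta_k(AA^\top/c_k-I)$. The weights $c_k=\sigma^2\beta_k/(\beta_k+\gamma_k)$ are bounded away from zero.

On the eigenspace of $AA^\top$ with eigenvalue $\theta\sigma^2$, the matrix $J_k$ acts as the scalar $\theta\gamma_k-(1-\theta)\beta_k$. Its modulus is at most $\max(\theta,1-\theta)$. In particular $\|J_k\|\le1$, and the components with $0<\theta<1$ contract uniformly. Hence

$$\|v_k\|\le Ckh^2,\quad\|(I-P)A^\top v_k\|\le Ch^2,\quad\|d_k\|\le Ch,\quad\|(I-P)d_k\|\le Ch^2 .$$

(ii) *Passage to the limit.* The vector $V_k=PA^\top v_k/h$ satisfies $\|V_k\|\le Ckh$ and

$$V_k-V_{k-1}=-(1-\gamma_k)V_{k-1}-h(\beta_k+\gamma_k)Ps_k-hPA^\top(y_k-y_{k-1}).\tag{B.7}$$

These increments are $O(h)$ on compact subintervals of $(0,T]$. By Arzelà–Ascoli, along a subsequence the interpolants of $x_k$ and $V_k$ converge uniformly to functions $X$ and $V$. They satisfy $X(t)\in x_0+\mathcal K$ and $\|V(t)\|\le Ct$. We may also assume that $s_{\lceil t/h\rceil}$ converges weak-$*$ in $L^\infty$ to a function $\Sigma$.

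Locally uniformly in $t=kh>0$, we have $c_k\to c_*$ and $\beta_k+\gamma_k\to\alpha$. Sum (B.7) and the first equation of (B.6) over a time interval. The last term of (B.7) telescopes to $O(h)$. In the limit,

$$c_*\dot X=V,\qquad\dot V=-\eta V-\alpha P\Sigma .$$

Since $\|Ax_k-z_{k-1}\|\le Ch$, the subgradient inequalities for $f$ and $g$ give

$$F(x)\ge F(x_k)+\langle s_k,x-x_k\rangle-Ch\qquad\text{for all }x .$$

Integrate against nonnegative test functions and pass to the limit, for $x$ in a countable dense set. This shows that $\Sigma(t)\in\partial F(X(t))$ almost everywhere. As $m_*=c_*/\alpha$, we obtain (2.3).

(iii) *Localization.* Along a solution of (2.3), the convex chain rule gives

$$\frac{d}{dt}\Big(F(X)+\frac{m_*}{2}\|\dot X\|^2\Big)=-m_*\eta\|\dot X\|^2\le0 .$$

For general finite $f$ and $g$, put $r=T\sqrt{2\Delta_0/m_*}$. Replace them by Lipschitz convex functions that agree with them on the balls of radius $r+1$ about $x_0$ and $\sigma(r+1)$ about $Ax_0$, respectively.

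Any limit of the modified iteration has speed at most $r/T$ while it remains in the first ball. It therefore stays within distance $r$ of $x_0$ up to time $T$. For large $\rho$, the modified iterates lie in the interiors of both balls, so they coincide with the original iterates. A diagonal argument in $T$ completes the convergence proof.

(iv) *Uniqueness.* Suppose that $\nabla F$ is locally Lipschitz. Since $\eta\ge0$, the difference $D$ of two solutions satisfies

$$\frac{d}{dt}\big(\|D\|^2+\|\dot D\|^2\big)\le C\big(\|D\|^2+\|\dot D\|^2\big).$$

Grönwall's inequality gives $D=0$. □

## C Proofs of the Theorems Related to Acceleration

By Appendix A, we take $A=I$ and $\rho=1$.

### C.1 Proof of Theorem 3

After normalization, $M=\nu I$, the growth constant is $\nu^2$, and $\nu\le1$. We use the notation of Section B.1. By (B.3),

$$\|d_k\|^2+\|v_{k-1}\|^2\le\frac{C_\alpha}{\nu}(E_{k-1}-E_k).$$

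For a constant $K$ depending only on $\alpha$, set

$$\Psi_k=\frac K\nu E_k+H_k-\frac{\|v_k\|^2}{2\alpha\beta}.$$

If $K$ is large enough, the preceding bound and (B.5) give $\Psi_k+E_k\le\Psi_{k-1}$.

By (B.1), $\|x_k-x^*\|^2\le2E_k/\nu^2$ and $\|v_k\|^2\le C_\alpha E_k$. The last two terms of $\Psi_k$ therefore have modulus at most $C_\alpha E_k/\nu$. Increasing $K$ if necessary, we have

$$\frac{K}{2\nu}E_k\le\Psi_k\le\frac{3K}{2\nu}E_k .$$

Thus $(1+\frac{2\nu}{3K})\Psi_k\le\Psi_{k-1}$, and so $E_k\le3(1+\frac{2\nu}{3K})^{-k}\Delta_0$. The claim follows from (B.1). □

### C.2 A One-Step Inequality

The following energy has the usual form for Nesterov's method, with the residual $v_k$ in place of the velocity.

**Lemma 2.** *Assume the hypotheses of Lemma 1. Let $1\le\theta'\le\theta$ and $\max(\beta,1-\beta)\,\theta\le\theta'$, and define*

$$W=\theta'(1+\beta\theta),\qquad W'=\beta\theta(\theta'-1),\qquad\lambda=\frac{(\theta-\theta')(1+\beta\theta)}{\alpha}.$$

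*Suppose that*

$$c=\frac{1+\beta\theta}{\theta'+\beta\theta},\qquad(L-\beta)\theta^2+\frac{(L-\beta)^2}{\alpha^2}W\le\lambda(2L+1-\beta).\tag{C.1}$$

*Then $\xi=x_k+\theta v_k$ and $\xi'=x_{k-1}+\theta'v_{k-1}$ satisfy*

$$W\big(F(x_k)-F^*\big)+\tfrac12\|\xi-x^*\|^2\le W'\big(F(x_{k-1})-F^*\big)+\tfrac12\|\xi'-x^*\|^2 .$$

*Proof.* Put $w=W-W'=\theta'+\beta\theta$. The hypotheses give $W'\ge0$, $w\ge\theta$ and $\lambda\ge0$. We have the identity

$$\begin{aligned}W(\ell_k-F^*)-W'(\ell_{k-1}-F^*)={}&W'(\tilde\ell_k-\ell_{k-1})+(w-\theta)(\tilde\ell_k-F^*)\\&+\theta(\ell_k-F^*)+(W-\theta)(\ell_k-\tilde\ell_k).\end{aligned}$$

By (A.3) and (A.5), this is at most

$$W'\langle s,d\rangle+\langle ws+\theta p,x_k-x^*\rangle+(W-\theta)\Big(\langle e,p\rangle-\frac{\|p\|^2}{2L}-B\Big).\tag{C.2}$$

Recall that $s=v_{k-1}-cd$, $e=d-v_{k-1}$ and $wc=1+\beta\theta$. With (A.1), these give

$$\xi'-x_k=\beta\theta e+ws,\qquad\xi-x_k=\beta\theta e-\theta p,\qquad we=(\theta'-1)d-ws .\tag{C.3}$$

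The first two identities show that $\frac12\|\xi-x^*\|^2-\frac12\|\xi'-x^*\|^2$ equals

$$-\langle ws+\theta p,x_k-x^*\rangle-\beta\theta^2\langle e,p\rangle+\frac{\theta^2}{2}\|p\|^2-\beta\theta w\langle e,s\rangle-\frac{w^2}{2}\|s\|^2.\tag{C.4}$$

Add (C.2) and (C.4). The terms containing $x^*$ cancel. By the third identity in (C.3), the remaining terms containing $s$ sum to

$$\frac w2(\beta\theta-\theta')\|s\|^2\le0 .$$

The coefficient of $\langle e,p\rangle$ is $W-\theta-\beta\theta^2=-\alpha\lambda$. By (A.4),

$$-\alpha\lambda\langle e,p\rangle\le-\lambda B-\lambda(1+1/L)\|p\|^2 .$$

The sum of (C.2) and (C.4) is therefore at most

$$-(W-\theta+\lambda)B+\frac{\|p\|^2}{2L}\big[(L-\beta)\theta^2-\lambda(2L+1-\beta)\big].$$

Now add $W$ times (A.6), which replaces $\ell_k$ by $F(x_k)$ on the left. The coefficient of $\|p\|^2$ is nonpositive by (C.1). The coefficient of $B\ge0$ is

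$$\frac\beta\alpha W-(W-\theta+\lambda)=-\frac\beta\alpha\,\theta(\theta-1)\le0 .$$

Since $\ell_{k-1}\le F(x_{k-1})$, the lemma follows. □

### C.3 Proof of Theorem 4

Take $L=\beta$, so that the inequality in (C.1) holds automatically. Let $\delta=\alpha/(2\beta)$ and $\theta_k=\delta(k+k_0)$. Then $\theta_0\ge1$, and

$$\theta_{k-1}/\theta_k\ge1-1/k_0=1-\beta(1-\beta)\ge\max(\beta,1-\beta).$$

The weight in (C.1), with $(\theta',\theta)=(\theta_{k-1},\theta_k)$, is the stated $c_k$. So Lemma 2 applies at every step.

Put $W_k=\theta_{k-1}(1+\beta\theta_k)$ and $W_k'=\beta\theta_{k+1}(\theta_k-1)$. For $k\ge1$, direct expansion gives

$$W_k'-W_k=\delta(1-\beta),\qquad W_k\ge\beta\delta^2(k+k_0-1)(k+k_0).$$

Let $\mathcal E_k=W_k(F(x_k)-F^*)+\frac12\|x_k+\theta_kv_k-x^*\|^2$. Lemma 2 gives

$$\mathcal E_1\le W_0'\Delta_0+\tfrac12R^2,\qquad\mathcal E_{k+1}\le\big(1+\delta(1-\beta)/W_k\big)\mathcal E_k .$$

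Since $k_0\ge4$,

$$\sum_{k\ge1}\frac{\delta(1-\beta)}{W_k}\le\frac{2(1-\beta)}{\alpha k_0}\le\frac12 .$$

Hence $\mathcal E_k\le2\mathcal E_1$. The theorem follows from $W_k\ge\beta\delta^2k^2$, $W_0'\le\beta\delta^2k_0(k_0+1)$ and $\beta\delta^2=1/(4m_*)$. □

### C.4 Proof of Theorem 5

Take $L=1$. At step $k$, use $\beta=k/(k+1)$, $\theta'=k$ and $\theta=k+1$. Then $\beta\theta=k$ and $(1-\beta)\theta=1$, so the conditions on $\theta$ and $\theta'$ hold. Also

$$c=\frac{k+1}{2k},\qquad W=k(k+1),\qquad W'=k(k-1),\qquad\lambda=\frac{(k+1)^2}{2k+1}.$$

The inequality in (C.1) becomes

$$k+1+\frac{k(k+1)}{(2k+1)^2}\le k+1+\frac{2(k+1)}{2k+1},$$

which is true. By Lemma 2, the sequence

$$k(k+1)\big(F(x_k)-F^*\big)+\tfrac12\|x_k+(k+1)v_k-x^*\|^2$$

is nonincreasing. Its value at $k=0$ is $R^2/2$. This proves (3.2).

For equality at step $N$, take $g=0$, $x_0=R$ and $f(x)=G|x|$ with $G=R/(N(N+1))$. For $k\le N$, induction gives

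$$d_k=-Gk,\qquad v_k=-Gk/2,\qquad x_k=R-Gk(k+1)/2>0 .$$

Thus $x_N=R/2$, and $F(x_N)-F^*=R^2/(2N(N+1))$. □

### C.5 Proof of Theorem 6

The construction follows the approach of Drori (2017) and Jang et al. (2023). By scaling, it suffices to treat $L=1$ and one value of $R$. Subscripts on $x$ and $w$ now denote coordinates. Let $a_j=(2j(j+1))^{-1/2}$, and define

$$\phi(x)=\max\Big\{0,\ \max_{1\le j\le N+1}\big(1/j-a_jx_j\big)\Big\},\qquad g(x)=\min_y\Big\{\phi(y)+\tfrac12\|x-y\|^2\Big\}.$$

The function $g$ is convex and $1$-smooth. It attains its minimum $0$ at the point with coordinates $x_j^*=1/(ja_j)$, and

$$\|x^*\|^2=2\sum_{j=1}^{N+1}(1+1/j)\le2\big(N+2+\ln(N+1)\big).\tag{C.5}$$

Let $\mathcal V_j$ be the span of the first $j$ coordinate vectors. We claim that if $w\in\mathcal V_{j-1}$ and $0<t\le2$, then $x=\operatorname{prox}_{t\phi}(w)$ lies in $\mathcal V_j$.

The optimality condition gives $x_i=w_i+t\pi_ia_i$, where $\pi_i\in[0,1]$ and $\pi_i>0$ only if the $i$-th affine piece is active at $x$. Since $w_j=0$,

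$$\phi(x)\ge1/j-2a_j^2=1/(j+1).$$

If $\pi_i>0$ for some $i>j$, then $\phi(x)=1/i-t\pi_ia_i^2<1/(j+1)$, a contradiction. This proves the claim.

The standard identities for a Moreau envelope are

$$\nabla g(w)=w-\operatorname{prox}_\phi(w),\qquad\operatorname{prox}_{hg}(w)=\frac{w+h\operatorname{prox}_{(1+h)\phi}(w)}{1+h}.$$

Since $h=1/\rho_j\le1$, the claim and induction give $q_j\in\mathcal V_j$ for all $j\le N$. Finally, every $x\in\mathcal V_N$ satisfies

$$g(x)\ge\min_{t\in\mathbb R}\Big\{\frac1{N+1}-a_{N+1}t+\frac{t^2}{2}\Big\}=\frac1{N+1}-\frac{a_{N+1}^2}{2}\ge\frac1{N+2}.$$

Combining this with (C.5) proves the theorem. □
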